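# More Data Provably Shortens Chain-of-Thought Length Generalization Unless the Group Action Is Simply Transitive

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about chain of thought (CoT) is whether reasoning learned on short problems carries over to long ones. Huang, Wen, Singh, Chi and Chen argued that, for one-layer transformers on LEGO state tracking, the algebra of the task decides: simply transitive actions extrapolate, and the action of the symmetric group does not. They proved the positive statement, for population gradients. We prove a lower bound, and show that the dichotomy holds across all transitive actions once the training set is finite.

We fix the feed-forward layer at the limiting shape that they derive, and train attention on $N$ sentences of length two over a vocabulary of size $d$. For a simply transitive action, $\widetilde O(d)$ sentences suffice for gradient flow to solve problems of the maximal length. For every other transitive action and $N\le d^2$, every model that nearly minimizes the training loss is at chance level beyond length $\widetilde O(d^2/N)$. The same holds for gradient flow at all large times and for sign descent at every iteration. For near-minimizers the bound is tight up to logarithmic factors: the solvable length falls as data is added, is polylogarithmic at $N=d^2$, and is maximal again at $N=d^2\,\mathrm{polylog}(d)$.

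## 1 Introduction

A model that reasons step by step must retrieve, at each step, a few relevant lines from a growing context. Its ability to solve problems longer than its training problems therefore depends on what training does to the attention paid to all the other lines.

Huang et al. [HWS+25] studied this for a one-layer transformer on the LEGO task [ZBB+22], where a group $\mathcal G$ acts on a set $\mathcal Y$ of values. For a simply transitive action, they proved that training on lengths one and two solves length $d^{c^*}$ for some $0<c^*<1$. For the symmetric group, their informal Theorem 1.2 asserts that generalization stops at a constant factor. They attribute this to *distractors*, which are irrelevant actions that happen to produce the right answer.

The negative assertion has no formal counterpart in their paper. Their Theorem 5.1 guarantees a constant factor, but does not rule out more. Their guarantees also use exact population gradients, while their experiments run Adam for hundreds of epochs. This leaves two questions.

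> **Research Questions**
> 1. *Can distractors really prevent length generalization, and for which actions?*
> 2. *How far does the guarantee of [HWS+25] extend to a finite training set?*

We answer both in the attention-training stage of their model. Our contributions are as follows.

1. **A finite-sample guarantee for simply transitive actions.** A nearly linear number of short sentences gives generalization to the maximal length, and further training never undoes it.
2. **A lower bound for every other transitive action.** Fitting the training set forces the model to memorize false links between variables. These links reduce it to chance level on long problems, under greedy decoding as well as sampling.
3. **A tight law for the solvable length.** For near-minimizers of the training loss, the best possible length is $\widetilde\Theta(d^2/N)$ until $N\approx d^2$. The obstruction disappears after a further polylogarithmic factor of data.

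### 1.1 Overview of Theoretical Results

**Result 1: Overfitting is harmless for simply transitive actions.**

**Theorem 1.1 (informal).** *For a simply transitive action and $d\,\mathrm{polylog}(d)\le N\le d^3$, gradient flow fits the training set in polynomial time. From then on it solves problems of every possible length.*

**Result 2: Overfitting limits the length for all other actions.**

**Theorem 1.2 (informal).** *For any other transitive action and $N\le d^2$, every near-minimizer of the training loss is at chance level on lengths above $\widetilde O(d^2/N)$. So is gradient flow at all large times, and so is sign descent at all times.*

**Result 3: The lower bound is tight.** The table gives the longest solvable length.

| Training sentences | Simply transitive (gradient flow) | Other transitive actions (best near-minimizer) |
|---|---|---|
| $d\,\mathrm{polylog}(d)\le N\le d^2$ | $\Theta(d)$ | $\widetilde\Theta(d^2/N)$ |
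| $d^2\,\mathrm{polylog}(d)\le N\le d^3$ | $\Theta(d)$ | $\Theta(d)$ |

> The mechanism is **corroboration**. Two different actions can agree on the current value while disagreeing elsewhere. Attending to both then supports the right answer and splits the support for wrong answers, which lowers the loss. A pair of variables seen only in such a sentence becomes linked. In a simply transitive action, two elements that agree on one value are equal, so this cannot happen.

## 2 Background

**Group actions.** A group $\mathcal G$ of permutations of $\mathcal Y$ is *transitive* if every value can be sent to every other. With $n=|\mathcal Y|$, each value is then fixed by exactly $f=|\mathcal G|/n$ elements. The action is *simply transitive* if $f=1$. Otherwise $f\ge2$ and $n\ge3$. The main example of the second kind is $S_n$ acting on $n$ points, whose state-tracking problem is $\mathsf{NC}^1$-complete for $n\ge5$.

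**Length generalization.** The closest work is [HWS+25], from which we take the task, the architecture, the feed-forward features and the idea that distractors matter. Its sequel [HWC+26] analyzes reinforcement learning for simply transitive actions, also with a feed-forward layer frozen at an exact shape.

Other theory asks which tasks admit length generalization under idealized learners [KSY+26, YVB+26], or how long the training inputs must be [INL25]. Bounded attention scores are known to disperse on long inputs [VPBP24]. Our obstruction is different: a perfectly generalizing model lies in the class, and fitting the data excludes it.

**Overfitting.** Benign overfitting in attention has been analyzed for noisy labels at a fixed length [MSX+24, SS24]. Our labels are noiseless. That more data can hurt is familiar from double descent [NKB+20], and longer training has been observed to hurt length generalization [VLMT26]. We know of no earlier proof that separates group actions by the length generalization of trained attention.

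## 3 Problem Formulation

### 3.1 Data Distribution

Let $\mathcal X$ be a set of $D$ variables. The vocabulary consists of $\mathcal X$, $\mathcal G$, $\mathcal Y$ and a blank, and has size $d$.

**Assumption 3.1.** The group $\mathcal G$ is transitive, $2\le n\le\log d$, and $|\mathcal G|\le\log^{C_0}d$ for a constant $C_0$. We let $d\to\infty$, so $D=(1-o(1))d$.

A sentence of length $L\le D-1$ is drawn as follows. The variables $x_0,\dots,x_L$ are uniform without replacement. The actions $g_1,\dots,g_L$ and the value $y_0$ are uniform and independent, and $y_i=g_iy_{i-1}$.

At step $s\in\{0,\dots,L-1\}$, the model sees the *predicates* $x_i=g_i(x_{i-1})$ for $1\le i\le L$ and the *answers* $x_i=y_i$ for $0\le i\le s$. It must predict $y_{s+1}$.

### 3.2 Transformer Architecture

**Attention layer.** The parameter is a pair $Q=(Q^{\rm pred},Q^{\rm ans})$ of $D\times D$ matrices. These are the two trainable blocks $\mathbf Q_{4,3}$ and $\mathbf Q_{4,4}$ of [HWS+25].

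At step $s$, predicate $i$ gets the score $Q^{\rm pred}_{x_s,x_{i-1}}$ and answer $i$ gets the score $Q^{\rm ans}_{x_s,x_i}$. A single softmax turns the scores into attention weights. Each predicate carries its action and each answer carries its value, so the output is a probability vector $\xi$ on $\mathcal G\cup\mathcal Y$. We write $\mathbf e_v$ for the point mass at $v$.

**Feed-forward layer.** Let $B=C_B\log d$, where $C_B$ is a large absolute constant. Fix an integer $q\ge2$ and $0<\varrho\le1/B$. Let $\sigma$ be the smoothed ReLU [AZL20], which equals $0$ on $(-\infty,0]$, equals $z^q/(q\varrho^{q-1})$ on $[0,\varrho]$, and has slope one afterwards. Put
$$\theta=\frac{|\mathcal G|-f+1}{|\mathcal G|+n},\qquad \tau(\xi)=(1-\theta)\,\xi(\mathcal G)+\theta\,\xi(\mathcal Y).$$
There is one neuron for each class $j\in\mathcal Y$ and each value $v\in\mathcal Y$. The logits are
$$F_j(\xi)=\sum_{v\in\mathcal Y}\sigma\big(2B\lambda_{j,v}(\xi)\big),\qquad \lambda_{j,v}(\xi)=\sum_{h:\,hv=j}\xi(h)+\xi(v)-\tau(\xi).$$
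The other $d-n$ tokens have logit zero, and the prediction is sampled from the softmax of all $d$ logits. We will use
$$\frac1n\le1-\theta\le\tau\le\theta,\qquad \kappa:=2\theta-1=\frac{(n-2)(f-1)}{n(f+1)}. \tag{1}$$
Thus $\kappa=0$ for simply transitive actions, and $\kappa\ge1/9$ otherwise.

**Remark 3.1 (Relation to the source model).** These weights are the features that [HWS+25, Theorems B.1 and C.1] obtain by training on length one. The ratio $\theta/(1-\theta)$ is their constant $C_\alpha$, and we use the same formula for all transitive actions. We set their error terms, biases and unused weights to zero, use a monotone smoothing, and omit their logit clipping. Both the exact shape and the absence of clipping are used in the proofs.

### 3.3 Training Objective and Accuracy

The training set consists of $N$ independent sentences of length two. Each gives two *examples*, one per step. The empirical loss $\widehat{\mathcal L}(Q)$ is the mean cross-entropy of the value over the $2N$ examples. This is the sample version of the attention loss in [HWS+25, Algorithm 1].

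We consider three ways of choosing $Q$.

- **Gradient flow:** $\dot Q=-\nabla\widehat{\mathcal L}(Q)$ with $Q(0)=0$.
- **Sign descent:** $Q_{t+1}=Q_t-\eta_t\,\mathrm{sign}\nabla\widehat{\mathcal L}(Q_t)$ with $Q_0=0$ and $0<\eta_t\le1/4$. This is Adam without its moving averages and stabilizing constant.
- **An $\varepsilon$-fit:** any $Q$ with $\widehat{\mathcal L}(Q)\le(1+\varepsilon)\inf\widehat{\mathcal L}$.

The accuracy $\mathrm{Acc}_L(Q)$ is the probability of predicting $y_{s+1}$ at a uniform step $s$ of a fresh sentence of length $L$, given the correct earlier answers. The accuracy in [HWS+25] also requires the other tokens of the clause to be right, so our upper bounds on accuracy apply to it.

We say that $Q$ *solves all lengths* if its error probability is at most $d^{2-C_B}$ at every step of every sentence. By a union bound, such a model generates an entire chain of values correctly with probability at least $1-d^{3-C_B}$.

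Throughout, $C$ is a sufficiently large constant depending on $C_0$, $C_B$ and $q$. The constants $c>0$ and those in $O(\cdot)$ are absolute, except in expressions $d^{O(1)}$.

## 4 Learning from Finite Data on Simply Transitive Actions

**Theorem 4.1.** *Let the action be simply transitive and let $d\log^Cd\le N\le d^3$. With probability $1-o(1)$, for all $t\ge d^C$, the gradient flow iterate $Q(t)$ is a $d^{-5}$-fit and solves all lengths.*

The sample size is optimal up to logarithmic factors. If $N\le D/4$, then half of the rows of $Q$ stay zero, and Lemma B.4 shows that these rows are at chance level on long sentences.

## 5 Learning from Finite Data on All Other Transitive Actions

**Theorem 5.1 (Lower bound).** *Suppose the action is not simply transitive. Let $\nu=N/D^2\le\log d$, and let*
$$\frac{e^{2\nu}}{\nu}\,\log^Cd\;\le\;L\;\le\;D-1 .$$
*Then each of the following has expectation at most $1/n+O(\log^{-2}d)$ over the training set:*

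*(a) $\limsup_{t\to\infty}\mathrm{Acc}_L(Q(t))$, for gradient flow;*

*(b) $\sup_t\mathrm{Acc}_L(Q_t)$, for sign descent;*

*(c) the supremum of $\mathrm{Acc}_L(Q)$ over all $\varepsilon$-fits, for any $\varepsilon\le e^{-2\nu}\log^{-C}d$.*

*The same holds for sampling at any temperature, and for greedy decoding.*

Part (c) covers $\varepsilon=d^{-5}$ and applies to any optimizer that reaches such a loss. The next theorem shows that it is tight.

**Theorem 5.2 (Tightness).** *Suppose the action is not simply transitive, and let $N\le d^3$. The following hold with probability $1-o(1)$.*

*(a) If $N\ge d\log^Cd$, then some $d^{-5}$-fit has $\mathrm{Acc}_L\ge1-3LN/D^2-o(1)$ for all $L$.*

*(b) If $N\ge d^2\log^Cd$, then every $d^{-5}$-fit solves all lengths.*

**Significance of the result.** At $N=d^{3/2}$, for example, gradient flow fits a simply transitive task and solves length $\Theta(d)$. No fit of the $S_n$ task works beyond length $\widetilde O(\sqrt d)$, although some fits are almost perfect on fresh sentences of the training length.

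At $N=d^2$, all three methods fail at a polylogarithmic length. This is the barrier asserted in [HWS+25], up to logarithmic factors. In particular, for these methods, their $d^{c^*}$ guarantee cannot be extended to any other transitive action at this sample size, for any $c^*>0$.

## 6 Proof Overview

### 6.1 Notation

A query variable $x$ uses only row $x$ of $Q$. For that row, define the *weights*
$$\alpha=e^{Q^{\rm pred}_{xx}},\quad \beta=e^{Q^{\rm ans}_{xx}},\quad \alpha_{x'}=e^{Q^{\rm pred}_{xx'}},\quad \beta_{x'}=e^{Q^{\rm ans}_{xx'}}\qquad(x'\ne x).$$

An example has a query $x$, another variable $x'$, a target $(g,y)$ and a distractor action $g'$.

- In a *first-step* example, $(x,x',g,y,g')=(x_0,x_1,g_1,y_0,g_2)$.
- In a *second-step* example, $(x,x',g,y,g')=(x_1,x_0,g_2,y_1,g_1)$. There is also a distractor value $y'=y_0$, so $g'y'=y$.

The *type* of an example consists of its step and the triple $(g,y,g')$. At either step the triple is uniform. The attention output is
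$$\xi=a\,\mathbf e_g+b\,\mathbf e_y+a'\mathbf e_{g'}+b'\mathbf e_{y'},\qquad (a,b,a',b')=(\alpha,\beta,\alpha_{x'},\beta_{x'})/S .$$
Here $S$ is the normalizing sum, and $\beta_{x'}$ is replaced by zero in a first-step example.

We write $\ell$ for the loss of an example, $R=e^\ell-1$ for its odds of error, and $\mathcal E=R/(1+R)$ for its error probability.

The *clean* input $P\mathbf e_g+(1-P)\mathbf e_y$ has a loss $\ell_{\rm cl}(P)$ and odds $R_{\rm cl}(P)$ that do not depend on $(g,y)$. Let $\ell^\star=\min_P\ell_{\rm cl}(P)$. Clean inputs are approached by letting the diagonal entries grow, so
$$\inf\widehat{\mathcal L}\le\ell^\star,\qquad e^{-2B}\le\ell^\star\le2de^{-B}. \tag{2}$$

Adding a constant to both matrices in row $x$ does not change any softmax. Hence gradient flow satisfies
$$\sum_{x'\in\mathcal X}\big(Q^{\rm pred}_{xx'}+Q^{\rm ans}_{xx'}\big)=0\quad\text{for every }x. \tag{3}$$

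### 6.2 Simply Transitive Actions

Adding equal amounts to $\alpha$ and $\beta$ moves $\xi$ straight toward $(\mathbf e_g+\mathbf e_y)/2$, which minimizes the loss of every example. As a result, $1/\alpha+1/\beta$ is a Lyapunov function. Its total decrease is at most two, and this budget limits how far the off-diagonal weights can follow the diagonal ones. Appendix A gives the proof.

### 6.3 Other Transitive Actions

There is always an element that fixes at least one and at most half of the values. Suppose that $g^{-1}g'$ is such an element and fixes $y$. We show that the loss strictly decreases in $\alpha_{x'}$ whenever $a'$ is small, *whatever the other parameters are*.

When $N\le d^2$, a $1/\mathrm{polylog}(d)$ fraction of the sentences have this property and contain a pair $(x,x')$ that occurs nowhere else. Nothing in the training set opposes these links. A test step of length $L$ meets $\widetilde\Omega(LN/d^2)$ of them, each carrying a fresh random action. An anti-concentration inequality then shows that the output hardly depends on the target action. Appendix B gives the proof.

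When every pair is seen often, the corroborating examples are outweighed by the others. Appendix C proves this with Jensen's inequality.

## 7 Conclusions and Discussions

In this model, the algebraic structure of a state-tracking task determines whether fitting a finite training set is compatible with long reasoning. Among transitive actions, it is compatible throughout the range of sample sizes considered exactly when the action is simply transitive.

**Early stopping.** Theorem 5.1(a) does not bound the time at which gradient flow fails. A suppressed softmax score can recover very slowly, as is known for policy gradient [MXD+20], and we do not exclude that early stopping helps. Part (b) shows that it does not help sign descent. We do not analyze sign descent on simply transitive actions.

**Scope.** Our results concern training length two and the fixed feed-forward layer of Remark 3.1. Theorem 5.2 describes fits and does not claim that a particular algorithm finds them. Joint training, longer training sentences and self-training on finite data remain open.

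## References

[AZL20] Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.

[Erd45] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51:898–902, 1945.

[HWC+26] Y. Huang, Z. Wen, Y. Chi, Y. Wei, A. Singh, Y. Liang, and Y. Chen. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872.

[HWS+25] Y. Huang, Z. Wen, A. Singh, Y. Chi, and Y. Chen. Transformers provably learn chain-of-thought reasoning with length generalization. NeurIPS 2025; arXiv:2511.07378.

[INL25] Z. Izzo, E. Nichani, and J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015.

[KSY+26] O. Kraus, Y. Sarrof, Y. Yao, A. Koller, and M. Hahn. Barriers to universal reasoning with transformers (and how to overcome them). arXiv:2604.25800.

[MSX+24] R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, and G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746.

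[MXD+20] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, and D. Schuurmans. Escaping the gravitational pull of softmax. NeurIPS 2020.

[NKB+20] P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak, and I. Sutskever. Deep double descent: Where bigger models and more data hurt. ICLR 2020.

[SS24] K. Sakamoto and I. Sato. Benign overfitting in token selection of attention mechanism. arXiv:2409.17625.

[VLMT26] P. Vasylenko, M. Lindemann, A. F. T. Martins, and M. Treviso. Length generalization needs proper regularization. arXiv:2610.04518.

[VPBP24] P. Veličković, C. Perivolaropoulos, F. Barbero, and R. Pascanu. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104.

[YVB+26] A. Yang, B. Veseli, C. Barloy, M. Cadilhac, A. Krebs, C. Paperman, H. Straubing, and M. Hahn. Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433.

[ZBB+22] Y. Zhang, A. Backurs, S. Bubeck, R. Eldan, S. Gunasekar, and T. Wagner. Unveiling transformers with LEGO: A synthetic reasoning task. arXiv:2206.04301.

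---

# Appendix: Complete Proofs

## A Learning the Attention Layer: Simply Transitive Case

### A.1 Preliminaries

Here $\theta=\tau=1/2$. Each neuron corresponds to a pair $(h,v)\in\mathcal G\times\mathcal Y$ and belongs to class $hv$. Its pre-activation is $B(2m-1)$, where $m=\xi(h)+\xi(v)$ is its *mass*. Two neurons of one class share neither token, so at most one of them is active.

For an example, let $m^\star$ be the mass of the true neuron $(g,y)$. Put
$$\xi^\star=\tfrac12(\mathbf e_g+\mathbf e_y),\qquad \Gamma=\langle\nabla\ell(\xi),\xi-\xi^\star\rangle .$$

**Lemma A.1.** *For every example:*

*(i) $\ell(\xi)\ge\ell(\xi^\star)=\ell^\star$, and $|\langle\nabla\ell(\xi),\mathbf e_v-\xi\rangle|\le4B\mathcal E$ for every $v\in\mathcal G\cup\mathcal Y$.*

*(ii) If $m^\star\ge1/2$, then $\Gamma\ge0$.*

*(iii) If $B(2m^\star-1)\ge\varrho$, then $\Gamma\ge\ell-\ell^\star$.*

*Proof.* (i) The correct logit is at most $\sigma(B)$ and the others are nonnegative, with equality in both at $\xi^\star$. In the direction $\mathbf e_v-\xi$, every logit changes at rate at most $2B$.

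(ii) Move along the segment from $\xi$ to $\xi^\star$. The mass $m^\star$ does not decrease, so the other neurons of the correct class stay inactive. Every wrong neuron has mass at most $1/2$ at $\xi^\star$, so its output does not increase.

(iii) On this segment the correct logit is affine and the others are convex. Hence $\ell$ is convex there. ∎

**The training set.** Let $k$ be the number of examples with query $x$. Each of the $2n^3$ types occurs among them $N/(Dn^3)$ times in expectation. By Chernoff bounds, with probability $1-o(1)$ the following hold for every $x$.

- **(S1)** $N/D\le k\le4N/D$, and every type makes up at least a $1/(8n^3)$ fraction of the $k$ examples. In particular, first-step examples with $g'\ne g$ make up at least a $1/16$ fraction.
- **(S2)** Every $x'$ is the other variable of at most $k/(n^3B^5)$ of these examples.

Fix a row $x$. Bars denote averages over its examples, which we index by $i$. After rescaling time by the factor $k/(2N)\ge1/(2D)$, the row follows gradient flow on $\bar\ell$. For any weight $w$ of the row,
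$$\frac{d}{dt}\frac1w=\frac{\partial\bar\ell}{\partial w}=\frac1k\sum_{i\text{ using }w}\frac{\langle\nabla\ell(\xi_i),\mathbf e_{v_i}-\xi_i\rangle}{S_i}, \tag{4}$$
where $v_i$ is the token to which $w$ is attached in example $i$. Therefore $\Phi=1/\alpha+1/\beta$ satisfies
$$\Phi(0)=2,\qquad \dot\Phi=-\frac2k\sum_i\frac{\Gamma_i}{S_i}. \tag{5}$$

### A.2 Phase I: Reaching Small Loss

Let $T_1$ be the first time at which $\bar\ell\le2\ell^\star$.

**Lemma A.2.** *We have $T_1\le d^{O(1)}$. On $[0,T_1]$, every example has $m^\star\ge1/2$, and every off-diagonal weight $w$ satisfies*
$$|1/w-1|\le B^{-3}(2-\Phi). \tag{6}$$

*Proof.* Consider a time $t\le T_1$ at which (6) holds. Then $\Phi\le2$, and
$$\alpha+\beta\ge4/\Phi\ge2+(2-\Phi),\qquad |w-1|\le2B^{-3}(2-\Phi).$$
So in each example the off-diagonal weights sum to at most $\alpha+\beta$. This gives $m^\star\ge1/2$, $\Gamma_i\ge0$ and $\alpha+\beta\le S_i\le2(\alpha+\beta)$. We claim that
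$$\bar\Gamma\ge c\,\max\Big\{\bar{\mathcal E},\ n^{-3}\max_i\mathcal E_i,\ \ell^\star\Big\}. \tag{7}$$

*Case 1: some example has $B(2m^\star-1)<\varrho$.* Since $\varrho\le1/B$, this forces $\alpha+\beta\le2+O(B^{-2})$. Hence
$$\frac{(\alpha-1)^2}{\alpha}+\frac{(\beta-1)^2}{\beta}=\alpha+\beta+\Phi-4=O(B^{-2}),$$
so $\alpha,\beta=1\pm O(1/B)$. In a first-step example with $g'\ne g$, the neurons $(g,y)$ and $(g',y)$ then both have mass $2/3\pm O(1/B)$. Its loss is therefore at least $c$. Lemma A.1(iii) and (S1) give $\bar\Gamma\ge c$, and (7) follows.

*Case 2: there is no such example.* Then $\bar\Gamma\ge\bar\ell-\ell^\star\ge\bar\ell/2\ge\max\{\bar{\mathcal E}/2,\ell^\star\}$. By (6), the logits of two examples of the same type differ by $O(B^{-2})$, so their error probabilities are within a factor of two. By (S1), $\bar{\mathcal E}\ge\max_i\mathcal E_i/(16n^3)$, and (7) follows.

By (5), $-\dot\Phi\ge\bar\Gamma/(\alpha+\beta)>0$. Combining (4), Lemma A.1(i), (S2) and (7) gives
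$$\Big|\frac d{dt}\frac1w\Big|=O(B^{-4})\,(-\dot\Phi),\qquad \sum_{w\text{ off-diagonal}}\Big|\frac d{dt}\frac1w\Big|=O(B)\,(-\dot\Phi).$$
The first bound is strictly smaller than $B^{-3}(-\dot\Phi)$, and all derivatives are continuous. So (6) continues to hold slightly beyond $t$. Since it holds at time zero, it holds on $[0,T_1]$.

The second bound gives $\sum_w|\log w|=O(B)$. By (3), $\log\alpha+\log\beta=O(B)$. Since $\alpha,\beta\ge1/2$, we get $\alpha+\beta\le d^{O(1)}$. By (2) and (7), $-\dot\Phi\ge d^{-O(1)}$ throughout the phase. As $\Phi>0$, this proves $T_1\le d^{O(1)}$. ∎

### A.3 Phase II: Convergence

For $t\ge T_1$, the excess loss $\Delta=\bar\ell-\ell^\star$ is nonincreasing and at most $\ell^\star$. Every example therefore has $\ell_i-\ell^\star\le k\Delta=o(1)$, so its correct logit exceeds one. That logit would vanish at $m^\star=1/2$. By continuity, $m^\star>1/2$ at all later times, and Lemma A.1(iii) applies to every example.

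Let $\delta=\delta(t)$ be the largest of the numbers $1-m^\star$, $\xi(g)-1/2$ and $\xi(y)-1/2$ over all examples of the row.

**Lemma A.3.** *For $t\ge T_1$, we have $e^{\sigma(2B\delta)}\le1+2ke^B\Delta$. In particular, $\delta\le3/C_B$.*

*Proof.* The correct logit is $\sigma(B)-2B(1-m^\star)$, and some wrong neuron has mass at least $\max\{\xi(g),\xi(y)\}$. At $\xi^\star$ the odds are $R^\star=(d-1)e^{-\sigma(B)}$. So the example that attains $\delta$ has
$$R-R^\star\ge e^{-B}\big(e^{\sigma(2B\delta)}-1\big).$$
Also $R-R^\star\le2(\ell-\ell^\star)\le2k\Delta$. The last assertion follows from $k\le5d^2$ and (2). ∎

Call $x'$ a *twin* if it occurs in the row, and all its examples are second-step examples with $(g',y')=(g,y)$. The loss does not penalize equal attention to the two clauses of a twin, so twins need a separate argument.

**Lemma A.4.** *For $t\ge T_1$, the following hold.*

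*(i) $\alpha/\beta=1\pm O(\delta)$ and $\Phi\le1/2$.*

*(ii) Every off-diagonal weight that is used by an example and does not belong to a twin is $O(\delta)\alpha$.*

*(iii) There are numbers $u_{x'}\in[0,1]$ with $\sum_{x'}u_{x'}\le2$ such that each twin satisfies $\alpha_{x'},\beta_{x'}\le1+u_{x'}+O(\delta)\alpha$.*

*Proof.* In every example, $\xi(g)$, $\xi(y)$, $\xi(\mathcal G)$ and $\xi(\mathcal Y)$ lie within $2\delta$ of $1/2$.

A first-step example with $g'\ne g$ has $a=\xi(g)$ and $b=\xi(y)$. This gives $\alpha/\beta=1\pm O(\delta)$.

Any first-step example has $(\alpha+\alpha_{x'})/\beta=1\pm O(\delta)$, so $\alpha_{x'}=O(\delta)\alpha$. At time $T_1$ this weight is at least $1/2$ by (6). Thus $\Phi(T_1)=O(\delta)\le1/2$, because $C_B$ is large. Since $\Phi$ is nonincreasing, (i) follows.

Any second-step example has $(\alpha+\alpha_{x'})/(\beta+\beta_{x'})=1\pm O(\delta)$. Hence
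$$\max\{\alpha_{x'},\beta_{x'}\}\le(1+O(\delta))\min\{\alpha_{x'},\beta_{x'}\}+O(\delta)\alpha. \tag{8}$$
If $(g',y')\ne(g,y)$, the minimum is at most $\delta S$, and (8) then shows that both weights are $O(\delta)\alpha$. The same conclusion follows from (8) if $x'$ also has a first-step example. This proves (ii).

For a twin, (4) gives
$$\frac1{\alpha_{x'}}+\frac1{\beta_{x'}}=2-u_{x'},\qquad u_{x'}=\int_0^t\frac2k\sum_{i\text{ using }x'}\frac{\Gamma_i}{S_i}.$$
All $\Gamma_i$ are nonnegative, so (5) gives $\sum u_{x'}\le2$. Phase I contributes at most $4B^{-3}$ to $u_{x'}$ by (6), and Phase II contributes at most $\Phi(T_1)$. So $u_{x'}\le1$. The smaller of the two weights is at most $2/(2-u_{x'})\le1+u_{x'}$, and (8) bounds the larger. ∎

### A.4 Proof of Theorem 4.1

Unused weights stay equal to one. By Lemma A.4, every $S_i$ is $O(\alpha)=O(1/\Phi)$. So (5) and Lemma A.1(iii) give $\frac d{dt}\log\Phi\le-c\Delta$ for $t\ge T_1$. Integrating,
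$$c\,(t-T_1)\,\Delta(t)\le\log\frac1{\Phi(t)}\le\log\alpha(t)\le\sqrt{t\,\bar\ell(0)} .$$
The last step is Cauchy–Schwarz together with $\int\|\nabla\bar\ell\|^2\le\bar\ell(0)\le2B$.

Hence $\Delta(t)=O(\sqrt{B/t})$ for $t\ge2T_1$. By Lemma A.3 and the bound $\sigma(z)\ge\min\{z,z^q\}/q$, all times $t\ge d^{O(1)}$ satisfy
$$\Delta\le d^{-5}\ell^\star,\qquad \delta\le d^{-10}.$$
The first inequality holds in every row, so Lemma A.1(i) shows that $Q(t)$ is a $d^{-5}$-fit.

At these times $\alpha\ge d^3$. To see this, suppose otherwise and consider the sum in (3).

- The two diagonal entries contribute at most $6\log d+O(1)$.
- The twins contribute at most $\sum_{x'}\big(2u_{x'}+O(\delta\alpha)\big)=O(1)$.
- Every other used entry is at most $-7\log d+O(1)$, and there is at least one such entry.

The sum would be negative, which contradicts (3).

So every off-diagonal weight is $O(d^{-3})\alpha$. A sentence has at most $2D$ clauses, so at any test step $\|\xi-\xi^\star\|_1=O(d^{-2})$. The error probability is then at most $2\ell^\star\le d^{2-C_B}$. ∎

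## B Lower Bound for All Other Transitive Actions

In this appendix the action is not simply transitive, except that Lemma B.4 holds for every transitive action.

### B.1 Corroborating Examples

The following elementary fact may well be known.

**Lemma B.1.** *Some element of $\mathcal G$ has at least one and at most $n/2$ fixed points.*

*Proof.* Let $K$ be the set of elements that have a fixed point, and suppose each has more than $n/2$. Any two of them then share a fixed point, so $K$ is closed under products. It is also closed under conjugation, and is therefore a normal subgroup. It is nontrivial because $f\ge2$.

The orbits of a normal subgroup of a transitive group all have the same size, which here is at least two. So $K$ has at most $n/2$ orbits. By Burnside's lemma, its elements have at most $n/2$ fixed points on average, a contradiction. ∎

Call a first-step example *corroborating* if $g^{-1}g'$ fixes $y$ and has at most $n/2$ fixed points. By Lemma B.1 and conjugation, a first-step example is corroborating with probability $\pi\ge1/|\mathcal G|$. Put
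$$a_0=\frac1{4nB}.$$

**Lemma B.2 (Gradient lemma).** *Consider a corroborating example, and let $z=Q^{\rm pred}_{xx'}$. At every $Q$ with $a'\le a_0$,*
$$-\frac{\partial\ell}{\partial z}\ge\frac{B\ell^\star}{24n}\,a'.$$

*Proof.* Let $\phi\le n/2$ be the number of fixed points of $g^{-1}g'$. Let $P=a+a'=1-b$. Then $\partial_zP=a'b$ and $\partial_za'=a'(a+b)$.

Since $a'<1/n\le\tau$, only the following neurons can be active.

| Neuron | Number | $\lambda$ | $\partial_z\lambda$ |
|---|---|---|---|
| $(gy,y)$ | $1$ | $\theta P+(1-\theta)b$ | $\kappa a'b$ |
| $(j,y)$, $j\ne gy$ | $n-1$ | $\lambda_0=(1-\theta)(b-P)$ | $\le0$ |
| $(gv,v)$, $v\ne y$, $g'v=gv$ | $\phi-1$ | $\lambda_1=\theta(P-b)$ | $(1+\kappa)a'b$ |
| $(gv,v)$, $g'v\ne gv$ | $n-\phi$ | $\lambda_2=\lambda_1-a'$ | $a'(\kappa b-a)$ |

The first neuron has $\lambda\ge1/n$, so it is in the linear range of $\sigma$.

Let $p_\perp$ be the total probability of the tokens outside $\mathcal Y$. Let $p_1$ and $p_2$ be the probabilities of one class from the third and fourth rows. Write $\sigma_r'=\sigma'(2B\lambda_r)$. The derivative $-\partial_z\ell$ is the sum, over wrong tokens $j$, of the probability of $j$ times $\partial_z(F_{gy}-F_j)$. Dropping the favorable terms from the second row,
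$$-\frac{\partial_z\ell}{2Ba'}\ge H:=\kappa b\,p_\perp+(\phi-1)p_1\,b\big(\kappa-(1+\kappa)\sigma_1'\big)+(n-\phi)p_2\big(\kappa b(1-\sigma_2')+a\sigma_2'\big).$$
We show that $H\ge\mathcal E/(24n)$, using $\kappa\ge1/9$ and $n\ge3$.

*Case 1: $\lambda_1\le0$.* Then $b\ge1/2$ and $\sigma_1'=\sigma_2'=0$. So $H=\kappa b\mathcal E\ge\mathcal E/18$.

*Case 2: $\lambda_1>0$ and $2B\lambda_2<\varrho$.* Then $\lambda_0<0$ and $2B\lambda_1\le2$. Hence $b\ge1/3$, and all wrong logits are at most two. It follows that $p_\perp=(1-o(1))\mathcal E$, and
$$H\ge\kappa b\,p_\perp-(\mathcal E-p_\perp)\ge\mathcal E/30 .$$

*Case 3: $2B\lambda_2\ge\varrho$.* Then $\sigma_1'=\sigma_2'=1$ and $p_1=e^{2Ba'}p_2\le(1+1/n)p_2$. Also $\lambda_2>0$ gives $a>b$, so $a\ge1/3$. Using $\phi\le n/2$,
$$H\ge\kappa b\,p_\perp+p_2\,a\big[(n-\phi)-(\phi-1)(1+1/n)\big]\ge\kappa b\,p_\perp+p_2/6 .$$
Moreover $\mathcal E\le p_\perp+2np_2$. If $b\ge1/8$, the claim follows. If $b<1/8$, then $\lambda_2\ge1/4$, so $p_2\ge p_\perp$ and $H\ge\mathcal E/(18n)$.

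Finally, compare the example with the clean input that has the same $P$. The correct logits are equal, and the wrong logits differ by at most $2Ba'\le1/2$. So $R\ge e^{-1/2}\ell^\star$, and hence $\mathcal E\ge\ell^\star/2$. ∎

### B.2 Training Creates Links

Call an ordered pair $(x,x')$ *special* if the following three conditions hold.

- Exactly one training sentence has $\{x_0,x_1\}=\{x,x'\}$.
- That sentence has $x_0=x$.
- Its first-step example is corroborating.

The entry $Q^{\rm pred}_{xx'}$ of a special pair enters the loss through this example only.

Call $(x,x')$ *linked* in $Q$ if $\alpha_{x'}\ge a_0\alpha/2$. A special pair is linked whenever its example has $a'\ge a_0/2$.

**Lemma B.3.** *For every training set, the following hold.*

*(a) Under gradient flow, all special pairs are linked at all sufficiently large times.*

*(b) Under sign descent, all special pairs are linked at all times.*

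*(c) In an $\varepsilon$-fit, at most $384n^2\varepsilon N$ special pairs are unlinked.*

*Proof.* (a) The gradient of $\widehat{\mathcal L}$ is bounded and Lipschitz, and it is square integrable along the flow. So it tends to zero. By Lemma B.2, the example of a special pair has $a'\notin[a_0/2,a_0]$ at all large times. By continuity, it suffices to rule out that $a'<a_0/2$ from some time on.

Let $\chi(t)=\int_0^t(\alpha+\beta)^{-1}$. Below, $K$ and $K'$ are positive numbers that do not depend on $t$.

Every example in row $x$ has $S\ge\alpha+\beta$. So every weight $w$ of the row satisfies $\frac d{dt}\frac1w\le K\dot\chi$, and hence $w\ge(1+K\chi)^{-1}$. By (3), $\alpha,\beta\le(1+K\chi)^{2D}$. If $\chi$ were bounded, then $\dot\chi$ would be bounded away from zero, which is impossible. Therefore $\chi\to\infty$.

While $a'<a_0/2$, the example has $S\le2(\alpha+\beta)$. Lemma B.2 then gives $\frac d{dt}\frac1{\alpha_{x'}}\le-K'\dot\chi$. If this held from some time on, $1/\alpha_{x'}$ would become negative.

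(b) Consider the ratio $\alpha_{x'}/(\alpha+\beta)=a'/(1-a')$, which starts at $1/2$. If $a'\le a_0$, Lemma B.2 shows that the numerator is multiplied by $e^{\eta_t}$. The denominator is multiplied by at most $e^{\eta_t}$, so the ratio does not decrease. If $a'>a_0$, one step multiplies the ratio by at least $e^{-1/2}$. So the ratio always exceeds $a_0/2$.

(c) For an unlinked special pair, raise $z$ until $a'=a_0$. Since $\partial_za'\le a'$, Lemma B.2 shows that the loss of its example falls by at least
$$\frac{B\ell^\star}{24n}\cdot\frac{a_0}2=\frac{\ell^\star}{192n^2}.$$
No other example is affected, so these gains add up. By (2), the total gain available to an $\varepsilon$-fit is at most $2N\varepsilon\ell^\star$. ∎

### B.3 Links Destroy Accuracy

We use the Erdős–Littlewood–Offord inequality [Erd45]. Let $r_1,\dots,r_m\ge r>0$, and let $X_1,\dots,X_m$ be independent fair bits. Then $\sum_i r_iX_i$ lies in any given half-open interval of length $r$ with probability at most
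$$\binom m{\lfloor m/2\rfloor}2^{-m}\le(m+1)^{-1/2}.$$

**Lemma B.4.** *Fix $Q$, the variables of a sentence, and a step $s$. Suppose that $(x_s,x_{i-1})$ is linked for at least $J$ indices $i\in\{s+2,\dots,L\}$. Then, at any temperature, the prediction is correct with probability at most*
$$\frac1n+O\Big(qn^5B\sqrt{|\mathcal G|/J}\Big).$$

*Proof.* Sampling at temperature $T\ge0$ returns the maximizer of $F_j+TZ_j$, where the $Z_j$ are independent Gumbel variables. Ties are broken in a fixed order.

Condition on the $Z_j$, on $y_0$ and on $g_1,\dots,g_s$. The attention weights do not depend on the actions. Let $A(g)$ be the output when $g_{s+1}=g$.

The output $A(\mathrm{id})$ is independent of $g_{s+1}$, and $g_{s+1}y_s$ is uniform. So $A(\mathrm{id})=g_{s+1}y_s$ has probability at most $1/n$. It remains to bound $\Pr[A(g)\ne A(\mathrm{id})]$ for each $g\ne\mathrm{id}$.

Choose $J$ of the linked indices, and let $I$ consist of those with $g_i\in\{g,\mathrm{id}\}$. Condition on $I$ and on all actions outside $I\cup\{s+1\}$. The attention output now lies on a fixed line
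$$\xi_0+r(\mathbf e_g-\mathbf e_{\mathrm{id}}),$$
where $r$ is the attention on those predicates in $I\cup\{s+1\}$ that carry $g$.

Each of the $n^2$ neurons has at most two breakpoints on this line. Between breakpoints, all logits are polynomials in $r$ of degree at most $q$. Only the $n$ values and the best remaining token can be the output. So the output is constant between consecutive points of a set of size $M=O(qn^4)$.

Let $a$ be the attention on predicate $s+1$, and let $r_0$ be the contribution of $I$ to $r$. Then $A(g)\ne A(\mathrm{id})$ requires $[r_0,r_0+a]$ to contain one of these $M$ points.

The variable $r_0$ is a sum of $|I|$ independent fair bits with coefficients at least $a_0a/2$. So this event has probability at most
$$M\,(2/a_0+1)\,(|I|+1)^{-1/2}.$$
Finally, $|I|$ is binomial with parameters $J$ and $2/|\mathcal G|$, so $\mathbb E\,(|I|+1)^{-1}\le|\mathcal G|/(2J)$. Jensen's inequality completes the proof. ∎

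### B.4 Proof of Theorem 5.1

Put $\zeta=\log^{-2}d$ and $J=\lceil q^2n^{10}B^2|\mathcal G|/\zeta^2\rceil$, so that $J$ is polylogarithmic in $d$. With $J$ links, Lemma B.4 bounds the accuracy by $1/n+O(\zeta)$.

Let $\omega=1/(D(D-1))$. Since $\nu\le\log d$, a given pair is special with probability
$$\mu=N\pi\omega(1-2\omega)^{N-1}\ge\frac{\nu e^{-2\nu}}{2|\mathcal G|}.$$
Two distinct pairs with the same first variable are both special with probability
$$N(N-1)(\pi\omega)^2(1-4\omega)^{N-2}\le\mu^2(1-2\omega)^{-2}.$$

For all but an $O(\zeta)$ fraction of the steps $s$, the number $L'=L-s-1$ of later predicates is at least $\zeta L$. For such a step, the hypothesis on $L$ gives $L'\mu\ge4J$.

Let $Y$ be the number of special pairs among the $L'$ pairs $(x_s,x_{i-1})$ with $i\ge s+2$. By Chebyshev's inequality over the training set,
$$\Pr[Y<L'\mu/2]\le\frac4{L'\mu}+O(\omega)=O(\zeta).$$
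In cases (a) and (b), all special pairs are linked by Lemma B.3. Lemma B.4 then gives the result.

For (c), fix a training set and an $\varepsilon$-fit with $U$ unlinked special pairs. Over the test sentence, the expected number of these among the $L'$ pairs is $L'\omega U$. By Markov's inequality and Lemma B.3(c), the probability of meeting more than $L'\mu/4$ of them is at most
$$\frac{4\omega U}{\mu}=O\big(n^2|\mathcal G|e^{2\nu}\varepsilon\big)=O(\zeta).$$
This bound is uniform over $\varepsilon$-fits, and the event $Y\ge L'\mu/2$ does not involve $Q$. Outside the exceptional events there are at least $L'\mu/4\ge J$ links, and Lemma B.4 applies. ∎

## C Tightness of the Lower Bound

The action is again not simply transitive. For an example, put $\gamma=a'+b'$ and $P=a/(a+b)$, and define
$$M_1=\theta P+(1-\theta)(1-P),\qquad M_2=\min\{P,1-P\}\le M_1 .$$
On the clean input with parameter $P$, the true neuron has $\lambda=M_1$. Each wrong class has one neuron with $\lambda=M_1-M_2$, and its other neurons have $\lambda\le0$. Hence, up to absolute constant factors,
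$$R_{\rm cl}(P)\asymp(d-n)e^{-2BM_1}+(n-1)e^{-2BM_2}. \tag{9}$$

### C.1 Generic Examples

Call a first-step example *generic* if $gy\ne g'y$. Call a second-step example generic if $y$, $gy$ and $g'y$ are distinct. At either step, the probability of this is at least $2/9$.

**Lemma C.1.** *A generic example has $R\ge c\,\min\{e^{-B/2},\ e^{B\gamma/2}R_{\rm cl}(P)\}$.*

*Proof.* Replacing $\sigma$ by the ReLU changes each logit by at most $n\varrho\le1$, so we may do so. Put $r(z)=(z-\tau)_+$. This function is $1$-Lipschitz, and it is superadditive on $z\ge0$.

Each clause adds its attention to exactly one neuron of each class. For a generic example,
$$F_{gy}=2B\,[\,r(a+b)+r(a')+r(b')\,].$$
The wrong classes $g'y$ and (in a second-step example) $gy'$ satisfy
$$F_{g'y}\ge2B\,[\,r(a'+b)+r(a)+r(b')\,],\qquad F_{gy'}\ge2B\,[\,r(a+b')+r(b)+r(a')\,].$$

If $a'\ge\tau$, then $r(a'+b)=r(a')+b$, and so $F_{g'y}\ge F_{gy}$. Similarly, $b'\ge\tau$ gives $F_{gy'}\ge F_{gy}$. In both cases $R\ge c$.

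Otherwise $F_{gy}=2Br(a+b)$. Since $\tau\ge(1-\theta)a+\theta b$, this is at most $2B(1-\gamma)M_1$. Every wrong value $j$ has
$$F_j\ge2B\,r(\max\{a,b\})\ge F_{gy}-2B(1-\gamma)M_2 .$$
If $M_2<1/4$, this gives $R\ge ce^{-B/2}$. If $M_2\ge1/4$, comparison with (9) gives $R\ge ce^{B\gamma/2}R_{\rm cl}(P)$. ∎

### C.2 Proof of Theorem 5.2(a)

With probability $1-o(1)$, every row has a generic example. Take any $d^{-5}$-fit. Each of its examples has loss at most $4N\ell^\star\le d^{5-C_B}$. By Lemma C.1, every row has $R_{\rm cl}(P)=o(1)$, where $P=\alpha/(\alpha+\beta)$.

Add a large constant to all entries used by the training set, and set the remaining entries to zero. This does not change the training loss.

At a test step, the probability that $x_s$ forms a training pair with another variable of the sentence is at most $2LN/(D(D-1))$. When this does not happen, the attention output is arbitrarily close to the clean input of row $x_s$. The error probability is then $o(1)$. ∎

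### C.3 Proof of Theorem 5.2(b)

Sort the examples into *blocks* according to $x$, $x'$ and the step. The weights $(a,b,a',b')$ are constant within a block. With probability $1-o(1)$, the count of every type in every block is within one percent of its mean. We claim that, for every $Q$, each block has mean loss at least
$$\min\{2\ell^\star,\ (1+\gamma)\,\ell_{\rm cl}(P)\}. \tag{10}$$

*Case 1: $\gamma\ge1/(4n)$.* Then $B\gamma\ge C_B/4$. Since $C_B$ is large, Lemma C.1 shows that the generic examples have loss at least $10\ell^\star$. They make up at least one fifth of the block.

*Case 2: $\gamma<1/(4n)$.* Fix $(g,y)$, and let the distractor attention range over all distributions on $\mathcal G$ and $\mathcal Y$ with total masses $a'$ and $b'$. This is a convex set of inputs.

By (1), on this set the true neuron has $\lambda\ge1/n-\gamma$, which is in the linear range. The other neurons of the correct class have $\lambda\le\gamma-\tau<0$. So $\ell$ is convex on the set. By Jensen's inequality, the examples with this $(g,y)$ have mean loss at least the loss at their mean input $\bar\xi$.

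Among these examples, the empirical laws of $g'$ and $y'$ are within $1/40$ of uniform in $\ell_1$ distance. Every neuron therefore satisfies
$$\lambda(\bar\xi)=(1-\gamma)\lambda^{\rm cl}-\psi\pm\gamma/40,\qquad \psi=a'\big(1-\theta-\tfrac1n\big)+b'\big(\theta-\tfrac1n\big)\ge0 ,$$
where $\lambda^{\rm cl}$ is its value on the clean input.

Relative to the clean input, the correct logit falls by at least $2B(\gamma M_1+\psi-\gamma/40)$. Since $\sigma$ is $1$-Lipschitz, a wrong logit falls by at most $2B(\gamma(M_1-M_2)+\psi+\gamma/40)$. So every margin falls by at least $2B\gamma(M_2-1/20)$.

If $M_2<1/4$, then (9) gives $R(\bar\xi)\ge ce^{-0.6B}$, and the loss exceeds $2\ell^\star$. If $M_2\ge1/4$, then
$$R(\bar\xi)\ge e^{2B\gamma/5}R_{\rm cl}(P)\ge(1+2\gamma)R_{\rm cl}(P).$$
For $R\le1$ we have $\log(1+(1+2\gamma)R)\ge(1+\gamma)\log(1+R)$. If instead $R_{\rm cl}(P)>1$, the loss exceeds $2\ell^\star$. This proves (10).

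By (10), every block has mean loss at least $\ell^\star$. Each block carries weight at least $1/(3D^2)$ in $\widehat{\mathcal L}$. So by (2), in a $d^{-5}$-fit every block has mean loss at most $(1+3d^{-3})\ell^\star$. By (10) again, every block then has
$$\gamma\le3d^{-3},\qquad \ell_{\rm cl}(P)\le2\ell^\star .$$

The second-step blocks use all off-diagonal entries. So at any step of any sentence, the attention output is within $O(d^{-2})$ of a clean input with loss at most $2\ell^\star$. The error probability is at most $3\ell^\star\le d^{2-C_B}$. ∎
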